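\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\br}{\mathbf{r}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}

\title{A Short Proof of the Generalized Multipole Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Fast summation methods depend on expansions that separate a kernel into functions of the source and functions of the target. The Fast Kernel Transform of Ryan, Ament, Gomes, and Damle rests on one such expansion, which holds for every isotropic kernel that is analytic away from the origin. Its original derivation takes several pages of combinatorics. We give a proof in a few lines, using Taylor's theorem, Cauchy's estimate, and the addition theorem for spherical harmonics. No combinatorial identity and no formula for a Gegenbauer coefficient is needed. The same argument determines the exact radius of absolute convergence for well-separated points, and it bounds the truncation error independently of the dimension.
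\end{abstract}

\section{Introduction}

Multiplying by a dense kernel matrix is a basic step in Gaussian process regression, in $N$-body simulation, and in many other computations. Tree codes accelerate this step by replacing distant interactions with a truncated series in which the two points are separated. For the electrostatic potential the series is Laplace's expansion in spherical harmonics, and other kernels have traditionally been treated one at a time.

The main theorem of \citet[Theorem~3.1]{fkt} treats all analytic isotropic kernels at once. It expands $K(|\br'-\br|)$ in hyperspherical harmonics, with radial factors built from the derivatives of $K$ and a table of universal constants. Their Fast Kernel Transform (FKT) evaluates these derivatives automatically. Most of the proof is spent computing the constants, and convergence is then deduced from the explicit form of the terms.

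\paragraph{Contribution}
We show that this computation can be dropped. The constants are defined by a generating function in which the kernel does not appear, and convergence follows from Cauchy's estimate and orthogonality without knowing their values. The theorem is stated in Section~\ref{sec:expansion} and proved in Sections~\ref{sec:gegenbauer} and~\ref{sec:derivation}. The rest of the paper is not needed for that proof. Section~\ref{sec:analysis} enlarges the domain of convergence and bounds the truncation error, and Section~\ref{sec:constants} evaluates the constants for use in an implementation.

\section{Prior Work}

Earlier expansions of functions of distance start from a general kernel, from a power of the distance, or from the translation operator. In each case they proceed through explicit coefficient formulas.

\paragraph{General Kernels}
\citet{fkt} expand $K$ in the squared distance. They evaluate the Taylor coefficients using Fa\`a di Bruno's formula, an induction on Bell polynomials, and a binomial identity of Jensen. They then insert the Gegenbauer expansion of each power of the cosine and reindex a triple sum. We keep their first step, the law of cosines, and their last, the addition theorem, and replace everything in between. \citet{hdf} later applied a similar rearrangement to a Chebyshev approximation of the kernel, which produces a different, finite expansion.

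\paragraph{Powers of the Distance}
\citet{sack} expanded arbitrary powers of the distance in three dimensions and passed from powers to more general functions. \citet{cohl} treats powers in every dimension. He re-expands each coefficient of the Gegenbauer generating function by a connection formula and exchanges the two sums. Our proof has the same outline, but it applies to a general kernel and uses an inequality in place of the connection formula.

\paragraph{Operator Methods}
The view that such expansions are rearranged Taylor series in the shorter vector is developed by \citet{weniger2000,weniger2005}, and we share it. His derivation, in three dimensions, combines an explicit expansion of the translation operator due to \citet{santos} with Hobson's differentiation theorem. \citet{wenavery} obtain two-center expansions in higher dimensions from the expansion of a plane wave. We need none of these identities. Our convergence argument plays geometric decay against the polynomial growth of the number of harmonics, a standard device for Laplace series (see, e.g., \citealp{kounchev}).

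\section{The Generalized Multipole Expansion}\label{sec:expansion}

\subsection{Setting}
Let $d\ge2$, and let $K$ be a real- or complex-valued analytic function on $(0,\infty)$. For $\br,\br'\in\mathbb{R}^d$ with lengths $r>0$ and $r'$ and with angle $\gamma$ between them, put
\[
t\coloneqq r'/r,\qquad x\coloneqq\cos\gamma,\qquad \varepsilon\coloneqq t^2-2xt,
\]
so that $|\br'-\br|=r\sqrt{1+\varepsilon}$. Let $\rho\in(0,\infty]$ be the radius of convergence of the Taylor series
\begin{equation}\label{eq:taylor}
f(\varepsilon)\coloneqq\sum_{n=0}^\infty\frac{\varepsilon^n}{n!}
\left[\frac{\partial^n}{\partial\varepsilon^n}K(r\sqrt{1+\varepsilon})\right]_{\varepsilon=0}.
\end{equation}
By the identity theorem, $f(\varepsilon)=K(r\sqrt{1+\varepsilon})$ for all real $\varepsilon>-1$ with $|\varepsilon|<\rho$. If $\rho>1$ this also holds at $\varepsilon=-1$, with $K(0)$ understood as a limit.

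As the angle varies, the largest value of $|\varepsilon|$ is $t^2+2t$. We therefore say that $\br',\br$ are \emph{within the radius of convergence} of~\eqref{eq:taylor} when $t^2+2t<\rho$. This is the condition that the original proof requires.\footnote{The majorant in Section~A.2 of \citet{fkt} contains $\sum_i\binom ni t^{2(n-i)}(2t)^i=(t^2+2t)^n$, although the text there records the base as $t^2$. Section~\ref{sec:limitations} examines the weaker conditions $t^2<\rho$ and $|\varepsilon|<\rho$.}

Let $\{Y_k^h\}_{h\in\cH_k}$ be an orthonormal basis of the spherical harmonics of degree $k$, evaluated at the direction of their argument (any direction if $\br'=0$). We use the uniform probability measure on the sphere. Using surface measure instead multiplies all the constants below by the area of the sphere. We write $G_k$ for the Gegenbauer polynomial of degree $k$, normalized as in Section~\ref{sec:gegenbauer}.

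\subsection{A Generating Function for the Constants}
The expansion is to involve the derivatives $K^{(m)}(r)$, so we expand in the relative change of the distance itself. That is, we write $|\br'-\br|=r+r\,u(t,x)$, where
\[
u(z,x)\coloneqq\sqrt{1-2xz+z^2}-1 .
\]
For small $z$ we have $u=\sum_{n\ge1}\binom{1/2}{n}z^n(z-2x)^n$. This series has no constant term, and every factor $x$ in it comes with a factor $z$. Hence the coefficient of $z^j$ in $u^m$ vanishes for $j<m$ and is a polynomial in $x$ of degree at most $j$. Since $G_0,\dots,G_j$ form a basis of these polynomials, there are unique numbers $\cT_{jkm}$ with
\begin{equation}\label{eq:T}
\frac{u(z,x)^m}{m!}=\sum_{j=m}^\infty z^j\sum_{k=0}^j\cT_{jkm}\,G_k(x).
\end{equation}
By construction, the table $\cT$ depends on $d$ alone.

\begin{theorem}[\citealp{fkt}]\label{thm:main}
Let $K$ be analytic on $(0,\infty)$, and let $\br',\br$ be within the radius of convergence of~\eqref{eq:taylor}. Then
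\begin{equation}\label{eq:main}
K(|\br'-\br|)=\sum_{k=0}^\infty\sum_{h\in\cH_k}Y_k^h(\br)\,Y_k^h(\br')^*\,\cK^{(k)}(r',r),
\end{equation}
where
\begin{equation}\label{eq:radial}
\cK^{(k)}(r',r)\coloneqq\sum_{j=k}^\infty r'^{\,j}\sum_{m=0}^jK^{(m)}(r)\,r^{m-j}\,\cT_{jkm}.
\end{equation}
The series over $(k,h,j)$ converges absolutely, and uniformly in the directions of $\br$ and $\br'$.
\end{theorem}

The proof is in Section~\ref{sec:derivation}. It substitutes~\eqref{eq:T} into the Taylor series of $K$ at $r$ and exchanges two sums.

The original statement starts the inner sum at $m=1$. By~\eqref{eq:T}, the only nonzero constant with $m=0$ is $\cT_{000}=1$, so the only difference is the leading term $K(r)$ of $\cK^{(0)}$. The kernel $K\equiv1$ shows that this term must be included. There is also no freedom in the constants: for $K(w)=(w-1)^m/m!$ and $r=1$, collecting powers of $r'$ in~\eqref{eq:main} gives back~\eqref{eq:T}.

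\section{Analysis}\label{sec:analysis}

This section draws further conclusions from the proof in Section~\ref{sec:derivation} and uses its notation.

\subsection{Radius of Convergence}
For the exponential kernel $\rho=1$, so Theorem~\ref{thm:main} covers $t<\sqrt2-1$, whereas the experiments of \citet{fkt} allow $t$ up to $0.75$. Our proof reaches this range as well. Let $R$ be the radius of convergence of the Taylor series of $K$ at $r$, and use that series to define $K$ at complex arguments.

\begin{lemma}[Exact Radius]\label{lem:radius}
The conclusion of Theorem~\ref{thm:main} holds whenever $r'<\min(r,R)$. If $r'>R$, the series over $(k,h,j)$ does not converge absolutely at $\gamma=\pi$.
\end{lemma}
\begin{proof}
The polynomial $1-2xz+z^2=(1-ze^{i\gamma})(1-ze^{-i\gamma})$ has no zero in $|z|<1$, so $u$ is holomorphic in this disk. We claim that $|u|\le|z|$ there. If $x=\pm1$, then $u=\mp z$. If $|x|<1$, then $v\coloneqq u/z$ satisfies $v(0)=-x$ and $z(1-v^2)=2(v+x)$. At a point where $|v|=1$ we would have
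\[
|1-v^2|=2|\operatorname{Im}v|\le2|v+x|=|z|\,|1-v^2|,
\]
which forces $1-v^2=0=v+x$, contrary to $|x|<1$. By continuity $|v|<1$ throughout the disk, and the claim follows.

Consequently $F_x(z)=K(r+ru)$ satisfies~\eqref{eq:property} for any $s$ with $t<s<\min(1,R/r)$, with
\begin{equation}\label{eq:M}
M=\max_{|w-r|\le rs}|K(w)|.
\end{equation}
The proof of Theorem~\ref{thm:main} uses its hypothesis on $t$ only to obtain~\eqref{eq:property}, so the first statement holds. For the second, take $x=-1$. Then $u=z$, and the terms with a given $j$ add up to $K^{(j)}(r)\,r'^{\,j}/j!$. These sums are unbounded when $r'>R$.
\end{proof}

If $K$ is holomorphic in the right half-plane, then $R\ge r$ and the expansion holds for all $r'<r$. This includes the Gaussian, Mat\'ern, Cauchy, rational quadratic, Laplace, and Helmholtz kernels.

\subsection{Truncation Error}
The FKT retains the terms with $j\le p$. Let $\mathcal{E}_p$ be the resulting error.

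\begin{lemma}[Truncation Error]\label{lem:error}
For given $r$, $r'$, and $\gamma$, the error $\mathcal{E}_p$ does not depend on $d$. If $t<s<\min(1,R/r)$ and $M$ is given by~\eqref{eq:M}, then
\[
|\mathcal{E}_p|\le M\,\frac{(t/s)^{p+1}}{1-t/s}.
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:coefficient}, the retained terms add up to the Taylor polynomial of $F_x$ of degree $p$, evaluated at $t$. The function $F_x$ does not involve $d$, and its $j$th Taylor coefficient has modulus at most $Ms^{-j}$.
\end{proof}

For $K(w)=e^{-w}$ we have $M\le1$, and letting $s\to1$ gives $|\mathcal{E}_p|\le t^{p+1}/(1-t)$. The lemma accounts for the exponential decay and the insensitivity to dimension that \citet{fkt} observe numerically. \citet{engblom} proves comparable bounds for Cartesian Taylor expansions under assumptions on the partial derivatives of the kernel.

\subsection{Limitations}\label{sec:limitations}
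One might ask whether, for $r'<r$, it suffices that $|\varepsilon|<\rho$ at the given angle alone. If $K$ is holomorphic on $\mathbb{C}\setminus\{0\}$, or just on the right half-plane, it does, by Lemma~\ref{lem:radius}. For kernels that are only analytic on $(0,\infty)$ this reading of the theorem is false.

Take $d=3$, $r=1$, and $K(w)=1/(1+(w^2-1)^2)$, so that $f(\varepsilon)=1/(1+\varepsilon^2)$ and $\rho=1$. At $t=1/2$ and $\gamma=\pi/2$ we have $\varepsilon=t^2=1/4<\rho$. Here the $G_k$ are multiples of the Legendre polynomials, so averaging~\eqref{eq:coefficient} over $x\in[-1,1]$ gives, for small $z$,
\[
g(z)\coloneqq\sum_{j=0}^\infty c_{j0}z^j=\frac12\int_{-1}^1f(z^2-2xz)\,dx=\frac1{4z}\int_{z^2-2z}^{z^2+2z}f(\varepsilon)\,d\varepsilon .
\]
Therefore
\[
(4zg(z))'=\frac{2z+2}{1+(z^2+2z)^2}-\frac{2z-2}{1+(z^2-2z)^2}.
\]
The first fraction has a pole at $z_0=\sqrt{1+i}-1$. The second does not, because $z_0^2-2z_0=i-4z_0$ has nonzero real part. Since $|z_0|<0.47$, the series $\sum_jc_{j0}2^{-j}$ that defines $\cK^{(0)}(1/2,1)$ diverges.

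\section{Discussion}
The generalized multipole expansion is the Taylor series of the kernel in $r'$, with each coefficient written in the Gegenbauer basis. Its constants are universal because $u$ does not involve the kernel. It can be reordered because the Taylor terms decay geometrically while the number of harmonics grows polynomially. In practice, Lemma~\ref{lem:error} allows the truncation order to be chosen in advance from a bound on the kernel in a complex disk.

\appendix
\section{Technical Details}
We first recall the addition theorem, then prove Theorem~\ref{thm:main}, and finally evaluate the constants.

\subsection{Gegenbauer Polynomials}\label{sec:gegenbauer}
Spherical harmonics of different degrees are orthogonal. The addition theorem (\citealp[Section~9.6]{aar}; \citealp{wenavery}) states that for unit vectors $\xi,\eta$,
\begin{equation}\label{eq:addition}
\sum_{h\in\cH_k}Y_k^h(\xi)\,Y_k^h(\eta)^*=G_k(\xi\cdot\eta),
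\end{equation}
where $G_k$ is a polynomial of degree exactly $k$ that depends only on $k$ and $d$. The proof needs no further information about $G_k$.

Setting $\eta=\xi$ shows that $\sum_h|Y_k^h(\xi)|^2$ is constant, and averaging shows that it equals $|\cH_k|$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:count}
\sum_{k=0}^j\sum_{h\in\cH_k}\bigl|Y_k^h(\xi)\,Y_k^h(\eta)\bigr|\le\sum_{k=0}^j|\cH_k|\le(j+1)^d,
\end{equation}
where the last step holds because these harmonics are linearly independent polynomials of degree at most $j$ in $d$ variables. Also by~\eqref{eq:addition}, the functions $\eta\mapsto G_k(\xi\cdot\eta)$ are orthogonal, with squared norms $|\cH_k|\ge1$. The measure has total mass one, so every finite sum $a=\sum_kc_kG_k$ satisfies
\begin{equation}\label{eq:bessel}
|c_k|\le\max_{-1\le x\le1}|a(x)|.
\end{equation}

\subsection{Derivation of the Expansion}\label{sec:derivation}

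\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $x\in[-1,1]$ and small $z$, let
\[
F_x(z)\coloneqq K\bigl(r+r\,u(z,x)\bigr)=\sum_{m=0}^\infty K^{(m)}(r)\,r^m\,\frac{u(z,x)^m}{m!}.
\]
By~\eqref{eq:T}, the $j$th Taylor coefficient of $F_x$ at $0$ is
\begin{equation}\label{eq:coefficient}
\sum_{k=0}^jc_{jk}\,G_k(x),\qquad\text{where}\quad
c_{jk}\coloneqq\sum_{m=0}^jK^{(m)}(r)\,r^m\,\cT_{jkm}.
\end{equation}
Choose $s>t$ with $s^2+2s<\rho$, and let $M$ be the maximum of $|f|$ on the disk $|\varepsilon|\le s^2+2s$. Since $F_x(z)=f(z^2-2xz)$, for every $x\in[-1,1]$
\begin{equation}\label{eq:property}
F_x\text{ extends holomorphically to }|z|\le s,\qquad |F_x|\le M,\qquad F_x(t)=K\bigl(r\sqrt{1-2xt+t^2}\bigr).
\end{equation}
Cauchy's estimate bounds the coefficient~\eqref{eq:coefficient} by $Ms^{-j}$ for all $x\in[-1,1]$, so~\eqref{eq:bessel} gives $|c_{jk}|\le Ms^{-j}$. Now evaluate the Taylor series of $F_{\cos\gamma}$ at $z=t$ and apply~\eqref{eq:addition}:
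\[
K(|\br'-\br|)=\sum_{j=0}^\infty\sum_{k=0}^j\sum_{h\in\cH_k}c_{jk}\,t^j\,Y_k^h(\br)\,Y_k^h(\br')^*.
\]
By~\eqref{eq:count}, this series is dominated by $M\sum_j(j+1)^d(t/s)^j<\infty$, whatever the two directions. We may therefore sum over $j$ first. Since $\sum_{j\ge k}c_{jk}t^j=\cK^{(k)}(r',r)$, the result is~\eqref{eq:main}.
\end{proof}

\subsection{Values of the Constants}\label{sec:constants}
Equation~\eqref{eq:T} already yields each constant by finitely many operations on polynomials. There is also a closed form. Put $\alpha=d/2-1$, and let $(a)_n$ denote the rising factorial. In standard notation $G_k=\frac{k+\alpha}{\alpha}C_k^{(\alpha)}$, understood as a limit when $d=2$. Thus $G_k$ has the parity of $k$ and leading coefficient $2^k(\alpha+1)_k/k!$.

\begin{lemma}\label{lem:constants}
If $j-k$ is odd, then $\cT_{jkm}=0$. If $j=k+2l$, then
\[
\cT_{jkm}=\frac{1}{m!\,l!\,(\alpha+1)_{k+l}}\sum_{n=0}^m(-1)^{m-n}\binom mn\Bigl(-\frac n2\Bigr)_{k+l}\Bigl(-\frac n2-\alpha\Bigr)_l .
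\]
\end{lemma}

The proof passes through the expansion~\eqref{eq:power} of a power of the distance, which is due to \citet{sack} for $d=3$ and appears in \citet{cohl} for general $d$. We rederive it from the Laplacian, in the spirit of Sack's argument.

\begin{proof}
As in~\eqref{eq:T}, write $(1-2xz+z^2)^{-\lambda}=\sum_jz^j\sum_{k\le j}b_{jk}(\lambda)G_k(x)$. The symmetry $(z,x)\mapsto(-z,-x)$ shows that $b_{jk}=0$ when $j-k$ is odd. Comparing coefficients of $z^kx^k$ gives $b_{kk}(\lambda)=(\lambda)_k/(\alpha+1)_k$.

Fix a unit vector $\xi$, and put $z=|\by|$ and $x=\xi\cdot\by/|\by|$. The series is then the Taylor series of $|\xi-\by|^{-2\lambda}$ at $\by=0$, grouped by degree. The Laplacian in $\by$ satisfies
\[
\Delta|\xi-\by|^{-2\lambda}=4\lambda(\lambda-\alpha)\,|\xi-\by|^{-2\lambda-2},\qquad
\Delta\bigl(z^{k+2l}G_k(x)\bigr)=4l(k+l+\alpha)\,z^{k+2l-2}G_k(x).
\]
Hence $l(k+l+\alpha)\,b_{k+2l,k}(\lambda)=\lambda(\lambda-\alpha)\,b_{k+2l-2,k}(\lambda+1)$ for $l\ge1$, and by induction
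\begin{equation}\label{eq:power}
b_{k+2l,k}(\lambda)=\frac{(\lambda)_{k+l}\,(\lambda-\alpha)_l}{l!\,(\alpha+1)_{k+l}}.
\end{equation}
Apply this with $\lambda=-n/2$ to each term of $u^m=\sum_{n=0}^m(-1)^{m-n}\binom mn(1-2xz+z^2)^{n/2}$.
\end{proof}

For example, $\cT_{201}=(d-1)/(2d)$ and $\cT_{202}=1/(2d)$. These values give
\[
\cK^{(0)}(r',r)=K(r)+\frac{r'^{\,2}}{2d}\Bigl(K''(r)+\frac{d-1}{r}K'(r)\Bigr)+\cdots,
\]
which is the familiar expansion of a spherical mean.

\end{document}
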